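# Two-Layer Compress-Forward in the "Weak" Relay-Eavesdropper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "weak" relay-eavesdropper channel, a trusted relay describes what it hears without decoding it. We split both its description and its codeword into a layer conceded to the eavesdropper and a protected layer. For discrete memoryless channels and a relay that may randomize, this gives a closed-form inner bound with strong secrecy and a sliding decoding window of at most three blocks. With a two-block window, the bound already contains the noise-forward and compress-forward rates of Lai and El Gamal and the noisy network coding rate of Xu et al. It also contains Iyer's nine-regime rate, once two conditions missing from that theorem are supplied. For every $k\ge1$ and $\delta\in(0,1)$ we give a channel with a $k$-bit transmitter input on which all these single-letter rates are zero, while the new bound equals the secrecy capacity $(1-\delta)k$. We also prove a matching converse for a class with orthogonal relay links, a less noisy main channel and arbitrarily correlated side information, under a determinism or link-rate condition.

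## I. Introduction

Lai and El Gamal [1] introduced the channel in which a trusted relay helps a transmitter (Alice) reach a receiver (Bob) while an eavesdropper (Eve) listens. Following Iyer [2], we call the relay "weak" if it does not decode. Such a relay can send dummy codewords, a strategy known as noise forwarding (NF), and it can compress and forward its observation [1, Theorems 3, 4]. Tang et al. [3] refined NF. Xu et al. [4] combined that refinement with noisy network coding; see also [5]. Yassaee, Aref and Gohari [6] obtained a bound of noisy network coding type under strong secrecy. Iyer [2] added Wyner-Ziv (WZ) binning and sliding window decoding, and tuned the compression and binning rates in nine regimes.

In the bounds of [1]–[4], the equivocation calculation in effect concedes one of three things to Eve: nothing, the relay's codeword, or the codeword together with the description. *Our main idea is to concede a freely chosen part of each, and to code so that the rest stays protected.* This replaces the nine regimes by one formula (Theorem 1). It can raise the rate from zero to almost the full rate of Alice's input (Theorem 2). It is optimal for a class of channels on which the earlier bounds can fall short (Theorem 3 and Remark 8).

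A conceded layer is a familiar device in other secrecy problems. It appears in the wiretap channel [7] and in one-way key agreement [8], [9]. Two-layer descriptions are used for secure source coding in [10] and for key agreement over a noisy channel in [11]. Here the layers are formed by a relay that does not know the message and whose signal interferes with Alice's, so the equivocation calculation spans all blocks. We carry it out with the random binning method of [6].

## II. Model: "Weak" Relay-Eavesdropper Channel

The channel $p(y_2,y_3,z|x_1,x_2)$ is memoryless and has finite alphabets. Alice sends $X_1$. The relay sends $X_2$ and hears $Y_2$. Bob hears $Y_3$ and Eve hears $Z$.

In a code of length $n$, Alice maps a uniform message $W$ to $X_1^n$, the relay computes $X_{2,i}$ from $Y_2^{i-1}$, and Bob estimates $W$ from $Y_3^n$. Alice and the relay have independent private randomness. This agrees with NF and with [4], whereas the relay in [2] is deterministic.

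A rate is achievable if it is approached by codes that satisfy

- reliability: $P_e\to0$;
- strong secrecy: $I(W;Z^n)\to0$.

The supremum of achievable rates is $C_S$. All our converses hold under the weak criterion $I(W;Z^n)=o(n)$ as well.

Logarithms are binary, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. Boldface denotes sequences of length $n$, and $\|\cdot\|$ is total variation distance.

## III. Inner Bound

Consider finite random variables with law
$$p(q)\,p(u,x_1|q)\,p(v,x_2|q)\,p(y_2,y_3,z|x_1,x_2)\,p(\hat y|q,v,x_2,y_2).\tag{1}$$
Here $U$ is Alice's codeword symbol, $V$ is the relay's, and $\hat Y$ is the description. **Every information quantity computed from (1) is conditioned on the time-sharing variable $Q$**, which we suppress.

Put $K=(V,X_2,Y_2)$. A *conceded layer* is a pair $\Gamma=(V_0,\hat Y_0)$, where $V_0$ is a function of $V$ and $\hat Y_0$ is a function of $\hat Y$. Define
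$$R_{CF}=\min\{I(U;Y_3,\hat Y|V),\ I(U,V;Y_3)-I(\hat Y;K|U,V,Y_3)\},\tag{2}$$
$$D(\Gamma)=I(U,V,\hat Y;Y_3|\Gamma)-I(U,V,\hat Y;Z|\Gamma),\tag{3}$$
$$R(\Gamma)=\min\{R_{CF}-I(U;Z,\Gamma),\ D(\Gamma)\}.\tag{4}$$

**Theorem 1.** *Suppose that $\hat Y_0$ is constant or that*
$$I(\hat Y_0;K|V_0,Y_3)<I(V_0;Y_3).\tag{5}$$
*Then $C_S\ge R(\Gamma)$. This rate is approached by block Markov codes in which Bob decodes the message of block $b$ by the end of block $b+2$. If $\hat Y_0$ is constant or $V_0=V$, he does so by the end of block $b+1$.*

Let $R_{\rm two}$ be the supremum of the rates in Theorem 1. To compare it with earlier work, define
$$R_{\rm one}=\sup\max\{R(\varnothing),\,R(V),\,R(V,\hat Y)\}.$$
This supremum is over all laws (1), without imposing (5).

The rates in [2, Theorem 1] have $U=X_1$ and $V=X_2$. They depend on a compression rate $\hat R$ and a relay codebook rate $R_2$. We keep $\hat R$ in the range prescribed for each case there, and add two conditions that the proof in [2] needs:
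$$\hat R\ge I(\hat Y;Y_2|X_2),\tag{6a}$$
$$\hat R\ge I(\hat Y;X_1,Z|X_2)+\min\{R_2,I(X_2;Z|X_1)\}\quad\text{in Case 1 of [2]}.\tag{6b}$$
The first lets the relay find a description. The second says that the conditional entropy in [2, eq. (10)] is nonnegative. Without it that theorem is false (Remark 7).

**Theorem 2.**

*(a) $R_{\rm one}\le R_{\rm two}$, and a two-block window suffices for $R_{\rm one}$.*

*(b) The secrecy rates of [1, Theorems 3, 4], of [4, Theorem 1], and of [2, Theorem 1] subject to (6) are at most $R_{\rm one}$.*

*(c) For every integer $k\ge1$ and $\delta\in(0,1)$ there is a channel with $|\mathcal X_1|=2^k$, and with $Y_2$ independent of the inputs, such that*
$$R_{\rm one}=0,\qquad R_{\rm two}=C_S=(1-\delta)k.$$

For the capacity result, call a channel *split* if it is a product of four independent parts:

- a main part $p(y_2',y_3',z'|x_1)$;
- an arbitrary source $(S,S_B,S_E)$;
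- an overheard link $p(y_o,z_o|x_o)$, with capacity $C_o>0$ to Bob, in which $Y_o$ is a stochastically degraded version of $Z_o$;
- a hidden link $p(y_h|x_h)$ with capacity $C_h\ge0$.

Thus $X_2=(X_o,X_h)$, $Y_2=(Y_2',S)$, $Y_3=(Y_3',S_B,Y_o,Y_h)$ and $Z=(Z',S_E,Z_o)$. Let
$$\kappa(r)=\sup\,[I(\hat S;S_B|\hat S_0)-I(\hat S;S_E|\hat S_0)].$$
The supremum is over Markov chains $\hat S-S-(S_B,S_E)$ with $I(\hat S;S|S_B)\le r$, and over functions $\hat S_0$ of $\hat S$. This is the one-way key capacity formula of [9].

**Theorem 3.** *Let a split channel satisfy the following.*

*(A1) $Y_3'$ is less noisy than $Z'$ for the input $(X_1,Y_2')$. That is, $I(A;Y_3')\ge I(A;Z')$ for every law $p(a,x_1,y_2')\,p(y_3',z'|x_1,y_2')$ supported on pairs with $p(y_2'|x_1)>0$.*

*(A2) Either $Y_2'$ is a function of $(X_1,Y_3')$, or $C_o+C_h\ge H(S|S_B)+\log|\mathcal Y_2'|$.*

*Then*
$$C_S=R_{\rm two}=\sup_{p(x_1),\ 0\le r\le C_o}\min\left\{\begin{array}{l}I(X_1;Y_2',Y_3')-I(X_1;Z'),\\ I(X_1;Y_3')-I(X_1;Z')+C_o+C_h-r,\\ I(X_1,Y_2';Y_3')-I(X_1,Y_2';Z')+C_h+\kappa(r)\end{array}\right\}.\tag{7}$$

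**Remark 4.** Condition (A1) holds whenever $(X_1,Y_2')-Y_3'-Z'$ is a Markov chain. No ordering of $S_B$ and $S_E$ is assumed. The first alternative in (A2) is the determinism condition of Cover and Kim [12].

## IV. Achievability Scheme

This section and the next prove Theorem 1. Fix $0<R_1<R(\Gamma)$.

If $\hat Y_0$ is constant and (5) fails, then $I(V_0;Y_3)=0$. Moving $V_0$ into $Q$ then leaves (2)–(4) unchanged. So we may assume that (5) holds or that $\Gamma$ is constant.

*Choice of Rates:* Put $T=(V,\hat Y)$, $Y^*=(Y_3,\Gamma)$, $Z^*=(Z,\Gamma)$ and
$$\Lambda=H(\hat Y|K)+H(V)-H(\Gamma|Y_3).$$
Given $Q$, the variables $U$ and $V$ are independent, and $\hat Y-K-(U,Y_3,Z)$ is a Markov chain. Hence
$$\Lambda-H(U,T|Y^*)=I(U,V;Y_3)-I(\hat Y;K|U,V,Y_3)-H(U).$$
It follows that $R(\Gamma)$ is the least of
$$H(U|Z^*)-H(U|T,Y^*),\quad H(U|Z^*)-H(U,T|Y^*)+\Lambda,\quad H(U,T|Z^*)-H(U,T|Y^*).\tag{8}$$
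Likewise, (5) is equivalent to $H(\Gamma|Y_3)<H(\hat Y_0|K)+H(V_0)$.

We use three families of bin indices $F,G,L$, with rates satisfying
$$H(\Gamma|Y_3)<R_G<H(\hat Y_0|K)+H(V_0),\tag{9a}$$
$$R_G+R_L<H(\hat Y|K)+H(V),\tag{9b}$$
$$R_F>H(U|T,Y^*),\quad R_L>H(T|U,Y^*),\quad R_F+R_L>H(U,T|Y^*),\tag{9c}$$
$$R_1+R_F<H(U|Z^*),\quad R_1+R_F+R_L<H(U,T|Z^*).\tag{9d}$$

Let $\eta>0$ be small and take $R_G=H(\Gamma|Y_3)+\eta/2$. If $\Gamma$ is constant, instead omit $G$, set $R_G=0$ and drop (9a). Choose the other rates as follows.

1. If $\Lambda>H(T|Y^*)$, take $R_L=H(T|Y^*)+\eta$ and $R_F=H(U|T,Y^*)+\eta$.
2. If $H(T|U,Y^*)<\Lambda\le H(T|Y^*)$, take $R_L=\Lambda-\eta$ and $R_F=H(U,T|Y^*)-\Lambda+2\eta$.
3. If $\Lambda\le H(T|U,Y^*)$, omit $L$, set $R_L=0$ and take $R_F=H(U|Y^*)+\eta$.

In the first two regimes, (8) gives (9) for small $\eta$. In the third, (9b) and (9c) will not be needed. There (9d) holds because the middle term of (8) is at most $H(U|Z^*)-H(U|Y^*)$.

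We need [6, Theorem 1] with an exponential rate of convergence, so we include a proof.

**Lemma 5.** *Take $n$ i.i.d. copies of finite random variables $(A_1,\dots,A_\ell,\Sigma)$. Let $M_j=\phi_j(\mathbf A_j)$, where the $\phi_j$ are independent uniformly random functions into sets of size $\nu_j=2^{nr_j+O(1)}$. Suppose that $\sum_{j\in\mathcal J}r_j<H(A_{\mathcal J}|\Sigma)$ for every nonempty $\mathcal J\subseteq\{1,\dots,\ell\}$. Then $\mathbb E_\phi\|P_{M_1\dots M_\ell\,\mathbf\Sigma}-\mathrm{unif}\times P_{\mathbf\Sigma}\|$ is exponentially small in $n$.*

*Proof.* Let $2\gamma>0$ be smaller than the slack in every inequality. Set $\tilde p(\mathbf a|\boldsymbol\sigma)=p(\mathbf a|\boldsymbol\sigma)$ if $p(\mathbf a_{\mathcal J}|\boldsymbol\sigma)\le2^{-n(H(A_{\mathcal J}|\Sigma)-\gamma)}$ for all nonempty $\mathcal J$, and set it to zero otherwise. By the Chernoff bound, the mass removed, averaged over $\boldsymbol\sigma$, is exponentially small.

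Fix $\boldsymbol\sigma$ and an index vector $\mu$, and put $\xi=\sum_{\mathbf a}\tilde p(\mathbf a|\boldsymbol\sigma)1\{\phi(\mathbf a)=\mu\}$. Its mean does not depend on $\mu$. Write $\nu_{\mathcal J}=\prod_{j\in\mathcal J}\nu_j$ and $\nu=\prod_j\nu_j$. Two tuples that agree exactly in the components $\mathcal J$ are both mapped to $\mu$ with probability $\nu_{\mathcal J}/\nu^2$. For empty $\mathcal J$ the two events are independent. Therefore
$$\operatorname{Var}\xi\le\nu^{-2}\sum_{\mathcal J\ne\varnothing}\nu_{\mathcal J}\,2^{-n(H(A_{\mathcal J}|\Sigma)-\gamma)}=O(\nu^{-2}2^{-n\gamma}).$$
Sum $\mathbb E|\xi-\mathbb E\xi|\le\sqrt{\operatorname{Var}\xi}$ over the $\nu$ values of $\mu$, and average over $\boldsymbol\sigma$. ∎

*Codebook Generation:* Fix a number of blocks $B\ge4$. In the *ideal law* $P$, the blocks are independent and each consists of $n$ i.i.d. copies of (1). Independent uniformly random functions assign the following indices:

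- $W_b$, of rate $R_1$, to $\mathbf U_b$, for $2\le b\le B-2$;
- $F_b$, of rate $R_F$, to $\mathbf U_b$, for $1\le b\le B$;
- $G_b$, of rate $R_G$, to $(\hat{\mathbf Y}_{0,b},\mathbf V_{0,b+1})$, for $1\le b<B$;
- $L_b$, of rate $R_L$, to $(\hat{\mathbf Y}_b,\mathbf V_{b+1})$, for $1\le b<B$.

In the other three blocks $W_b$ is constant. The message is $W=(W_2,\dots,W_{B-2})$. Let $\Omega$ consist of $\mathbf V_1$ and all the $\mathbf Q_b,F_b,G_b,L_b$.

In the actual code, $\Omega$ is drawn beforehand, independently of $W$, and is shown to everyone, including Eve. The $\mathbf Q_b$ and $\mathbf V_1$ have their ideal law, and the indices are drawn uniformly and independently. Section V fixes a value of $\Omega$.

*Transmitter Encoding:* Alice draws $\mathbf U_b$ from $P(\mathbf u_b|\mathbf q_b,w_b,f_b)$. She sends it through the memoryless prefix $p(x_1|u,q)$.

*Relay Encoding:* In block $b$ the relay sends $\mathbf V_b$ through $p(x_2|v,q)$. At the end of block $b<B$ it draws $(\hat{\mathbf Y}_b,\mathbf V_{b+1})$ from
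$$P(\hat{\mathbf y}_b,\mathbf v_{b+1}\,|\,\mathbf k_b,\mathbf q_b,\mathbf q_{b+1},g_b,l_b).$$
Conditional laws on null events are chosen arbitrarily.

Call the resulting law $\tilde P$. Factor $P$ in the same temporal order, leaving out the unused $\hat{\mathbf Y}_B$. The two laws differ only in the kernels $P(w_b,f_b|\mathbf q_b)$ and $P(g_b,l_b|\mathbf k_b,\mathbf q_b,\mathbf q_{b+1})$, which are uniform in $\tilde P$.

By Lemma 5, each of these kernels is on average exponentially close to uniform. For the first this uses $R_1+R_F<H(U)$, which follows from (9d). For the second it uses the upper bounds in (9a) and (9b). Replacing the kernels one at a time, from the last to the first, gives
$$\mathbb E\|P-\tilde P\|\le2^{-cn}\tag{10}$$
for some $c>0$ and all large $n$. It therefore suffices to study reliability and secrecy under $P$.

*Decoding at Bob:* All typicality tests include the relevant $\mathbf Q_b$. We bound the error probability of each step with the true values of the previously decoded sequences supplied. Arbitrarily small typicality slacks are omitted from exponents.

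*Step 1.* At the end of block $b+1$, Bob knows $\mathbf V_{0,b}$. He looks in bin $G_b$ for a pair $(\hat{\mathbf y}_0,\mathbf v_0)$ such that $(\hat{\mathbf y}_0,\mathbf V_{0,b},\mathbf Y_{3,b})$ and $(\mathbf v_0,\mathbf Y_{3,b+1})$ are typical. The number of pairs passing these tests has exponent at most
$$H(\hat Y_0|V_0,Y_3)+H(V_0|Y_3)=H(\Gamma|Y_3)<R_G.$$
So he recovers $(\hat{\mathbf Y}_{0,b},\mathbf V_{0,b+1})$. He thus has $\mathbf Y_b^*$ by the end of block $b+1$, and by the end of block $b$ if $\hat Y_0$ is constant.

*Step 2.* Let $1\le b\le B-2$, and suppose Bob has $\mathbf V_b$, $\mathbf Y_b^*$ and $\mathbf Y_{b+1}^*$. He looks for $\mathbf u$ in bin $F_b$, a pair $(\hat{\mathbf y},\mathbf v)$ in bin $L_b$, and some $\mathbf u'$ in bin $F_{b+1}$, such that
$$(\mathbf u,\mathbf V_b,\hat{\mathbf y},\mathbf Y_b^*)\quad\text{and}\quad(\mathbf u',\mathbf v,\mathbf Y_{b+1}^*)$$
are typical. He outputs $(\mathbf u,\hat{\mathbf y},\mathbf v)$. The true sequences pass, except with exponentially small probability. A wrong output is of one of four kinds; in the first two we ignore $\mathbf u'$.

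- *$\mathbf u$ is wrong and the pair is right.* The number of candidates has exponent at most $H(U|T,Y^*)$. Each matches its bin with probability at most $2^{-nR_F}$.
- *$\mathbf u$ and the pair are wrong.* The exponent is $H(U,\hat Y|V,Y^*)+H(V|Y^*)=H(U,T|Y^*)$, and the matching probability is at most $2^{-n(R_F+R_L)}$.
- *The pair is wrong, and $\mathbf u,\mathbf u'$ are right.* The exponent is $H(\hat Y|U,V,Y^*)+H(V|U,Y^*)=H(T|U,Y^*)$, and the matching probability is at most $2^{-nR_L}$.
- *The pair and $\mathbf u'$ are wrong, and $\mathbf u$ is right.* The exponent is $H(\hat Y|U,V,Y^*)+H(U,V|Y^*)=H(U,T|Y^*)$, and the matching probability is at most $2^{-n(R_L+R_F)}$.

By (9c), all four events have exponentially small probability. Bob obtains $\mathbf U_b$, and hence $W_b$. He also obtains $\mathbf V_{b+1}$ for the next round.

If $V_0=V$, Step 1 already gives $\mathbf V_{b+1}$. Bob then drops $\mathbf u'$ and the second test. The first three bounds still apply, since $H(V|Y^*)=0$. In the third rate regime he simply recovers $\mathbf U_b$ from $(F_b,\mathbf Y_b^*)$, using $R_F>H(U|Y^*)$. This proves reliability, with the delays stated in Theorem 1.

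**Remark 6.** The index $G_b$ makes the coarse codeword carry a WZ bin of the coarse description. The index $L_b$ constrains both layers. Any room left in the coarse codeword is therefore available to the fine description, with no separate rate split.

## V. Equivocation Calculations

Write $e(\cdot)=H(\cdot|Z^*)$ and $\lambda=R_1+R_F$. By (9d),
$$\lambda<e(U),\qquad\lambda+R_L<e(U,V,\hat Y).\tag{11}$$
We give Eve side information $\mathbf\Sigma$ consisting of $\mathbf V_1$ and all the $(\mathbf Q_b,\mathbf Z_b^*)$, enlarged as stated in each case below. Every $G_b$ is a function of $\mathbf\Sigma$.

Under $P$, the tuples formed by the $i$th symbols of the $B$ blocks are i.i.d. in $i$. So Lemma 5 can be applied to all blocks at once. We treat $(W_b,F_b)$ as one index, of rate at most $\lambda$.

**Case 1: $\lambda<e(U|V,\hat Y)$.** Add all the $(\mathbf V_b,\hat{\mathbf Y}_b)$ to $\mathbf\Sigma$. Every $L_b$ is now a function of $\mathbf\Sigma$. Since the blocks are independent, the indices $(W_b,F_b)$ satisfy the hypothesis of Lemma 5.

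In the other two cases we choose weights $x_U,x_V,x_{\hat Y}$ with sum $e(U,V,\hat Y)$ and with $x_U$ slightly above $\lambda$. By (11),
$$x_U>\lambda,\qquad x_V+x_{\hat Y}>R_L.\tag{12}$$
Write $x(\mathcal A)$ for the total weight of $\mathcal A\subseteq\{U,V,\hat Y\}$.

**Case 2: $e(U|V,\hat Y)\le\lambda<e(U|V)$.** Take
$$x_U<e(U|V),\qquad x_V=e(V),\qquad x_{\hat Y}=e(U,\hat Y|V)-x_U.$$
Then $x_{\hat Y}\le e(\hat Y|V)$. Thus $e(\mathcal A|V)\ge x(\mathcal A)$ for all $\mathcal A\subseteq\{U,\hat Y\}$. This covers block 1, where Eve knows $\mathbf V_1$. By the chain rule it also gives $e(\mathcal A)\ge x(\mathcal A)$ for every $\mathcal A$, which covers the other blocks.

**Case 3: $e(U|V)\le\lambda<e(U)$.** Add $\mathbf U_1$ to $\mathbf\Sigma$, and remove $F_1$ from the list of indices. Take
$$x_U<e(U),\qquad x_V=e(U,V)-x_U,\qquad x_{\hat Y}=e(\hat Y|U,V).$$
Then $x_V\le e(V)$. Thus $e(\mathcal A)\ge x(\mathcal A)$ for $\mathcal A\subseteq\{U,V\}$, and by the chain rule for every $\mathcal A$. In block 1 only $\hat Y$ is an argument of a listed index, and its conditional entropy is $x_{\hat Y}$.

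In Cases 2 and 3, take any nonempty collection of $i$ listed indices $(W_b,F_b)$ and $j$ indices $L_b$. Their arguments are $i$ distinct copies of $U$ and $j$ distinct copies of each of $V$ and $\hat Y$. Adding the bounds above over the independent blocks, the entropy of these arguments given $\Sigma$ is at least
$$i\,x_U+j\,(x_V+x_{\hat Y})>i\lambda+jR_L,$$
by (12). So Lemma 5 applies here too.

In every case, the listed indices are jointly almost uniform and almost independent of $\mathbf\Sigma$, and the rest of $\Omega$ is a function of $\mathbf\Sigma$. Together with (10), this shows that
$$\mathbb E\,\|\tilde P_{W Z^{nB}\Omega}-\mathrm{unif}\times\tilde P_{Z^{nB}\Omega}\|$$
is exponentially small.

Under $\tilde P$, the message is uniform and independent of $\Omega$. By Markov's inequality we can fix the bin functions and a value of $\Omega$ for which both $P_e$ and $\tau=\|\tilde P_{WZ^{nB}}-\mathrm{unif}\times\tilde P_{Z^{nB}}\|$ are exponentially small. The resulting code uses no shared randomness. By continuity of entropy and concavity of $h$,
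$$I(W;Z^{nB})\le\tau\log|\mathcal W|+h(\tau)\to0.$$
The rate of the code is at least $R_1(B-3)/B$. Letting $n\to\infty$ and then $B\to\infty$ proves Theorem 1. ∎

## VI. Comparisons and Converses

### A. Proof of Theorem 2(a)

Theorem 1 covers $R(\varnothing)$ and $R(V)$ directly. Since $D(V,\hat Y)=I(U;Y_3,\hat Y|V)-I(U;Z,\hat Y|V)$, we have
$$R(V,\hat Y)=R_{CF}-I(U;Z,\hat Y|V).$$
Put $s=I(\hat Y;K|V,Y_3)$, $s'=I(\hat Y;K|U,V,Y_3)$ and $a=I(V;Y_3)$. Then
$$R_{CF}=I(U;Y_3|V)+\min\{s,a\}-s'.$$

Erase $\hat Y$ independently with probability $1-\theta$, and concede $V$ and the whole erased description. Theorem 1 applies, with a two-block window, if $\theta s<a$ or $\theta=0$. It gives at least
$$I(U;Y_3|V)+\theta s-s'-I(U;Z,\hat Y|V).$$
Now let $\theta s\to\min\{s,a\}$. ∎

### B. Proof of Theorem 2(b)

For $O\in\{Y_3,Z\}$ put
$$M_O=I(U,V;O)+I(\hat Y;U,O|V)=I(U,V,\hat Y;O)+I(U;\hat Y|V).$$
For $\hat R\ge I(\hat Y;K|V)$ put $\beta=\min\{I(U;Y_3,\hat Y|V),\,M_{Y_3}-\hat R\}$. Then $\beta\le R_{CF}$ and $M_{Y_3}-M_Z=D(\varnothing)$. Also $D(V)=D(\varnothing)-I(V;Y_3)+I(V;Z)$. Hence
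$$\beta-\max\{I(U;Z),M_Z-\hat R\}\le R(\varnothing),\tag{13a}$$
$$\beta-I(U;Z|V)\le R(V)\quad\text{if }\hat R\ge I(V;Y_3)+I(\hat Y;U,Z|V),\tag{13b}$$
$$\beta-I(U;Z,\hat Y|V)\le R(V,\hat Y).\tag{13c}$$

*Lai and El Gamal.* The NF rate is
$$I(U;Y_3|V)-I(U;Z|V)+\min\{I(V;Y_3),I(V;Z|U)\}-\min\{I(V;Y_3),I(V;Z)\}.$$
With $\hat Y$ constant, this equals $R(\varnothing)$ if $I(V;Z)\le I(V;Y_3)$, and $R(V)$ otherwise.

For the remaining rates take $U=X_1$ and $V=X_2$. The compress-forward rate of [1] is $I(U;Y_3,\hat Y|V)-[I(U,V;Z)-R_0]$, where $R_0\ge0$ and
$$\hat R:=R_0+I(\hat Y;Y_2|V)\le\min\{I(V;Y_3),I(V;Z|U)\}.$$
Its first term equals $\beta$. The bracket is at least $I(U;Z)$ and at least $M_Z-\hat R$. So (13a) applies.

*Xu et al.* Their rate, which reduces to that of [3] for constant $\hat Y$, is the positive part of
$$\max\{\beta,I(U;Y_3)\}-\max\big\{I(U;Z),\ \min\{I(U;Z,\hat Y|V),M_Z-\hat R\}\big\}.$$
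If $\beta\ge I(U;Y_3)$, use (13a) or (13c). Otherwise the expression is at most $I(U;Y_3)-I(U;Z)$, which is $R(\varnothing)$ for constant $V$ and $\hat Y$.

*Iyer.* Condition (6a) makes (13) available. Every rate in Case 1 of [2] has the form
$$\beta-I(U,V;Z)+\min\{R_2,I(V;Z|U)\}.$$
By (6b), it is at most the left side of (13a). The rates in Case 2(a) have the form in (13b), and their choice of $\hat R$ meets the condition there. The rates in Case 2(b) are NF rates. ∎

### C. Proof of Theorem 2(c)

Let $p<1/2$ satisfy $h(p)=1/2$. Choose $\alpha>0$ so small that
$$\kappa_0:=\tfrac12h(\alpha)-[h(\alpha*p)-h(p)]>0.$$
This is possible because the bracket is $O(\alpha)$, while $h(\alpha)/\alpha\to\infty$. Fix an integer $m\ge k/(\delta\kappa_0)$.

Let $S$ be uniform on $\{0,1\}^m$. Form $S_B$ by erasing each bit independently with probability $1/2$. Form $S_E$ by flipping each bit independently with probability $p$. Such erasure and flip pairs are studied in [10], [13]. We claim that
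$$I(A;S_B)\le I(A;S_E)\quad\text{whenever }A-S-(S_B,S_E).\tag{14}$$

For $m=1$, use the convexity of $t\mapsto h(p*h^{-1}(t))$ on $[0,1]$ [14]. It gives $h(p*q)\le(1+h(q))/2$ for all $q$. Hence $I(A;S_E)\ge I(A;S)/2=I(A;S_B)$.

For general $m$, put $O_i=(S_B^{i-1},S_{E,i+1}^m)$, which is independent of coordinate $i$. Telescoping gives
$$I(A;S_B)-I(A;S_E)=\sum_{i=1}^m[I(A,O_i;S_{B,i})-I(A,O_i;S_{E,i})].$$
Each term is at most zero by the case $m=1$. This proves (14).

*The channel.* Let $X_1\in\{0,1\}^k$ and $X_2\in\{0,1\}^{k+m}$. Each channel use independently draws $(S,S_B,S_E)$, a uniform $N\in\{0,1\}^k$, and a flag $J$ with $\Pr(J=1)=\delta$. Put $\bar X=X_1\oplus N$.

- The relay hears $Y_2=(N,S)$.
- Bob hears $(X_2,\bar X,J)$, and also $S_B$ when $J=1$.
- Eve hears $(X_2,\bar X,J)$, and also $(S_E,X_1)$ when $J=1$.

For any law (1) and any $\Gamma$, with $A=(U,V,\hat Y)$,
$$D(\Gamma)=\delta\,[I(A;S_B|\Gamma,X_2,\bar X)-I(A;S_E,X_1|\Gamma,X_2,\bar X)].\tag{15}$$

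*One layer gives zero.* If $\Gamma=\varnothing$ or $\Gamma=V$, the conditioning variables in (15), including $Q$, are independent of the source. Then (14) gives $D(\Gamma)\le0$.

If $\Gamma=(V,\hat Y)$, we may replace $A$ by $U$ in (15). Given $(X_1,Q)$, the variable $U$ is independent of all the others. So $I(U;S_B|\Gamma,X_2,\bar X)\le I(U;X_1|\Gamma,X_2,\bar X)$, and again $D(\Gamma)\le0$. Hence $R_{\rm one}=0$.

*Two layers.* Take $U=X_1$ and $V=V_0=X_2$, both uniform. Form $\hat Y_0$ by flipping each bit of $S$ independently with probability $\alpha$, and let $\hat Y=(N,S,\hat Y_0)$.

The left side of (5) is at most $m$ and the right side is $k+m$. Since $I(\hat Y;K|U,V,Y_3)\le m$, we get $R_{CF}=k$. Also $I(U;Z,\Gamma)=\delta k$. By (15),
$$D(\Gamma)=\delta(m\kappa_0-k)\ge(1-\delta)k.$$
Thus $R(\Gamma)=(1-\delta)k$.

*Converse.* For any code, $W-X_1^n-Y_3^n$ is a Markov chain. Therefore
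$$H(W|Z^n)\le H(X_1^n|Z^n)+H(W|X_1^n)\le n(1-\delta)k+H(W|Y_3^n).$$
Fano's inequality and secrecy give $C_S\le(1-\delta)k$. ∎

**Remark 7.** Condition (6b) cannot be dropped from [2, Theorem 1]. Let $X_1$ have two bits and $X_2$ three. Let $Y_2=X_1$ and $Y_3=X_2$, and let $Z$ be the XOR of $X_1$ with the first two bits of $X_2$. With uniform inputs and $\hat Y=Y_2$, Case 1(a)(i) of [2] applies, (6a) holds, and the stated rate is 2.

Now take any code. Given the relay's private randomness, $Z^n$ and $X_1^n$ determine each other by causality. So $H(Z^n)\ge H(X_1^n)$. Also $H(Z^n|W)\le H(X_1^n|W)+H(X_2^n|W)$. For reliable codes of rate $R_1$ this yields
$$I(W;Z^n)\ge I(W;X_1^n)+I(W;X_2^n)-3n\ge n(2R_1-3)-o(n).$$
No rate above $3/2$ is achievable, even with weak secrecy.

### D. Proof of Theorem 3

*Achievability.* Fix $p(x_1)$, $r\le C_o$, and $(\hat S,\hat S_0)$ admissible for $\kappa(r)$. Take $U=X_1$ and $V=(X_o,X_h)$, with independent capacity-achieving link inputs. Take $V_0=X_o$, $\hat Y=(Y_2',\hat S)$ and $\hat Y_0=\hat S_0$.

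Condition (5) reads $I(\hat S_0;S|S_B)<C_o$. Since $C_o>0$, we can ensure it by erasing $(\hat S,\hat S_0)$ with arbitrarily small probability. By independence of the four parts, $I(U;Z,\Gamma)=I(X_1;Z')$, and $D(\Gamma)$ can be brought arbitrarily close to the third term of (7).

The two terms of $R_{CF}$ are $I(X_1;Y_2',Y_3')$ and
$$I(X_1;Y_3')+C_o+C_h-I(\hat S;S|S_B)-H(Y_2'|X_1,Y_3').$$
Under the first alternative in (A2), the last entropy is zero. Under the second, this term is at least $I(X_1;Y_2',Y_3')$. In both cases $R_{\rm two}$ is at least the supremum in (7).

*Converse.* For reliable and weakly secure codes of rate $R_1$,
$$nR_1\le\Delta+o(n),\qquad\Delta=I(W;\mathbf Y_3)-I(W;\mathbf Z).$$
Eve can simulate Bob's output of the overheard link. So
$$I(W;\mathbf Z)\ge I(W;\mathbf Z',\mathbf S_E,\mathbf Y_o)\ge I(W;\mathbf Z').\tag{16}$$

Let $t$ be an independent uniform time index, and let $p(x_1)$ be the law of $X_{1,t}$. For any $E,\mathbf A,\mathbf B$, telescoping as in [7] gives
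$$I(W;\mathbf A|E)-I(W;\mathbf B|E)=n[I(W;A_t|E')-I(W;B_t|E')],\tag{17}$$
where $E'=(E,A^{t-1},B_{t+1}^n,t)$.

Suppose that $(W,E')-X-(A_t,B_t)$ is a Markov chain, and that $A_t$ is less noisy than $B_t$ for the input $X$. Then the right side of (17) is at most
$$n[I(X;A_t)-I(X;B_t)].\tag{18}$$
Indeed, the difference divided by $n$ is the sum of $I(E';A_t)-I(E';B_t)$ and $I(X;A_t|W,E')-I(X;B_t|W,E')$, and both are nonnegative. Note that (A1) also makes $Y_3'$, and hence $(Y_2',Y_3')$, less noisy than $Z'$ for the input $X_1$.

Define
$$r=\tfrac1nI(\mathbf S;\mathbf Y_o|W,\mathbf Y_3',\mathbf S_B).$$
Since $nr\le I(\mathbf X_o;\mathbf Y_o)$, we have $0\le r\le C_o$. We show that $\Delta/n$ is at most each term of (7).

*First term.* Given $(\mathbf Y_2',\mathbf Y_3')$, the rest of Bob's observation is independent of $W$. Hence
$$\Delta\le I(W;\mathbf Y_2',\mathbf Y_3')-I(W;\mathbf Z').$$
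Apply (18) with $X=X_{1,t}$.

*Second term.* The source is independent of $(W,\mathbf Y_3')$. So
$$I(W;\mathbf Y_3)=I(W;\mathbf Y_3')+I(W;\mathbf Y_o,\mathbf Y_h|\mathbf Y_3',\mathbf S_B).$$
The last term plus $nr$ is at most
$$I(W,\mathbf S;\mathbf Y_o,\mathbf Y_h|\mathbf Y_3',\mathbf S_B)\le n(C_o+C_h).$$
Apply (18) to $I(W;\mathbf Y_3')-I(W;\mathbf Z')$, again with $X=X_{1,t}$.

*Third term.* The hidden link adds at most $nC_h$ to Bob's information. By (16),
$$\begin{aligned}\Delta\le nC_h&+[I(W;\mathbf Y_3'|\mathbf S_E,\mathbf Y_o)-I(W;\mathbf Z'|\mathbf S_E,\mathbf Y_o)]\\&+[I(W;\mathbf S_B|\mathbf Y_3',\mathbf Y_o)-I(W;\mathbf S_E|\mathbf Y_3',\mathbf Y_o)].\end{aligned}$$
Apply (18) to the first bracket with $X=(X_{1,t},Y_{2,t}')$. The Markov chain holds because neither encoder observes $Y_3'$ or $Z'$.

Apply (17) to the second bracket, and put $\hat S_0=E'$ and $\hat S=(E',W)$. The bracket becomes
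$$n[I(\hat S;S_{B,t}|\hat S_0)-I(\hat S;S_{E,t}|\hat S_0)].$$
Here $\hat S-S_t-(S_{B,t},S_{E,t})$ is a Markov chain, because neither encoder observes $S_B$ or $S_E$. Finally, with $M=(W,\mathbf Y_3',\mathbf Y_o)$,
$$\begin{aligned}nr=I(M;\mathbf S|\mathbf S_B)&=\sum_{i=1}^nI(M,S_{i+1}^n,S_B^{i-1},S_{B,i+1}^n,S_{E,i+1}^n;S_i|S_{B,i})\\&\ge nI(\hat S;S_t|S_{B,t}).\end{aligned}$$
The sum follows from the chain rule, because the source is i.i.d. and $S_{E,i+1}^n$ is independent of the other variables given $(S_{i+1}^n,S_{B,i+1}^n)$. The second bracket is therefore at most $n\kappa(r)$. ∎

**Remark 8.** One layer is not enough in Theorem 3. Let $X_1=(X_a,X_b)$ be two bits and let $N$ be a uniform noise bit. Set $Y_2'=(X_a,N)$ and $Y_3'=X_b\oplus N$, with $Z'$ and the source constant. The hidden link carries one noiseless bit. The overheard link carries two bits, which Eve sees exactly and which are erased together for Bob with probability $1/2$. Then $C_o=C_h=1$, and (7) gives $C_S=2$.

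For any law (1),
$$R_{CF}\le I(V;Y_o,X_h)\le1+\min\{\tfrac12I(V;X_o),\,I(V;X_h)\},$$
$$D(\Gamma)\le1+H(X_h|\Gamma)-\tfrac12I(U,V,\hat Y;X_o|\Gamma).$$
Use the first entry of the minimum when $\Gamma=\varnothing$, and the second when $\Gamma$ contains $V$. In both cases $R_{CF}+D(\Gamma)\le3$. Hence $R_{\rm one}\le3/2$. Here the gain comes from layering the codeword alone, whereas in Theorem 2(c) it comes from layering the description alone.

## VII. Conclusion and Future Work

Conceding part of the relay's codeword and part of its description gives one formula that contains the earlier weak-relay rates considered here. It holds with strong secrecy and a short decoding window. It can reach capacity where those rates vanish, and it is tight for split channels that satisfy (A1) and (A2).

Our comparisons concern single-letter formulas, and we do not claim that the bound is tight in general. One open problem is the secrecy capacity when Eve overhears the relay's link less well than Bob but has useful side information. Others are to find how much private randomness the relay needs, and to combine the two layers with partial decoding at the relay.
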